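# On the Exact Order of Local Feedback and Replanning in Nonlinear Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods in reinforcement learning replace the search for a global feedback law by a noise-free plan, a low-order feedback around it, and replanning. They are justified by a decoupling principle, which says that the resulting loss is of fourth order in the noise level $\epsilon$. That principle requires a smooth cost-to-go, which nonconvex problems generally do not have. We determine the order of the loss without this requirement. For every smooth control-affine system with noise in its input channels, the loss averaged over the initial state is at most $\epsilon^{\alpha-o(1)}$. Here $\alpha=3$ for linear feedback, $\alpha=10/3$ for quadratic feedback, and $\alpha=7/2$ for cubic feedback and for replanning. No convexity, controllability or nondegeneracy is assumed. Each exponent is sharp, and no higher degree improves on $7/2$. Thus a single plan with cubic feedback has the same guaranteed order as continual replanning, whereas linear feedback does not. If the noise bypasses the input channels, replanning guarantees no exponent above $2$.

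## I. Introduction

Dynamic Programming gives the optimal feedback law of a nonlinear stochastic system, but is intractable in high dimension. Every practical method therefore searches over a restricted class of laws. Wang, Parunandi, Sharma, Goyal and Chakravorty [1] ask which class this should be. They propose an open-loop plan with linear feedback, renewed by replanning, and report that it trains faster and performs better than global neural policies. *How much optimality does such a local parametrization give up, and how much does replanning recover?*

The existing answers are of two kinds.

Local results expand the cost-to-go in powers of $\epsilon^2$. They go back to Fleming [2] and Fleming and Souganidis [3], and give a loss of $O(\epsilon^4)$ for the deterministic feedback law. Versions for perturbation feedback and Model Predictive Control (MPC) appear in [1], [4], [5], [6]. The expansion needs the optimal plan to be unique and nondegenerate, as Assumption 3 of [6] makes explicit. Its constants blow up near shocks, where two plans tie, and near conjugate points. It therefore does not bound the expected loss from a random initial state, which is the usual objective in reinforcement learning.

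Global results allow these singularities, but are of lower order. For uniformly convex Hamiltonians, the stochastic and deterministic values differ by $O(\epsilon^2\log(1/\epsilon))$, and this is sharp [7], [8]. This accuracy cannot distinguish feedback from open-loop control.

In this paper we find the sharp exponent $\alpha$ in the bound $\epsilon^{\alpha-o(1)}$ on the mean loss, over all smooth problems with noise in the input channels.

| Policy | $\alpha$ |
|---|---|
| One plan, linear feedback | $3$ |
| One plan, quadratic feedback | $10/3$ |
| One plan, feedback of any fixed degree $\ge3$ | $7/2$ |
| Replanning (shrinking-horizon MPC) | $7/2$ |

The upper bounds hold in every dimension and include underactuated systems. The proof does not classify singularities. It assigns a margin to each initial state, shows that small margins are rare, and bounds the loss in terms of the margin.

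Several tools are borrowed. Approximation by polynomials on small cubes is Yomdin's method [9], and we use it with Wongkew's volume bound [10]. The normalization of convex sections comes from Monge–Ampère theory [11]. The scaling in our first lower bound is the classical one for viscous shock formation; see [12].

Section II formulates the problem. Section III proves a decoupling principle that needs no regularity of the cost-to-go. Section IV derives the upper bounds (Theorem 1), and Section V proves that they are sharp (Theorem 2).

## II. Problem Formulation

Consider the system
$$dX_t=f\,dt+g\,(u_t\,dt+\epsilon\,\Sigma\,dW_t),\qquad X_0=x\in\mathbb R^n, \tag{1}$$
where $W$ is a standard Brownian motion, with cost
$$J^u(x)=\mathbb E\Big[\int_0^T\big(l+\tfrac12|u_t|^2\big)dt+c_T(X_T)\Big].$$
The functions $f,g,\Sigma,l$ are evaluated at $(t,X_t)$. A positive definite control weight can be absorbed by rescaling $u$.

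Let $V(t,x,u)$ be the cost of a control $u\in L^2$ started from $(t,x)$ when $\epsilon=0$, and let $\phi_t(x)=\min_uV(t,x,u)$. We call a global minimizer a *plan*, and its terminal state its *label*. We assume the following.

**A1:** The functions $f,g,\Sigma,l,c_T$ are smooth, with bounded derivatives of every positive order. All except $f$ are bounded.

**A2:** The matrix $\Sigma$ is square and has a bounded inverse. The rank of $g$ is arbitrary.

**A3:** Admissible controls are progressively measurable and satisfy $|u_t|\le U$, where $U$ exceeds the supremum of $|u_t|$ over all plans.

We use standard consequences of A1 [13]. Plans exist and satisfy the minimum principle. Their costates, and hence their controls, are uniformly bounded, so A3 only says that the actuator limit is inactive without noise. Plan labels depend upper semicontinuously on $(t,x)$. More generally, terminal states of asymptotically optimal controls accumulate only at plan labels.

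Let $J^*=\inf_uJ^u$, and call $\Lambda^u=J^u-J^*$ the *loss*. We study two parametrizations.

***Local feedback of degree $m\ge1$.*** The control is $u_t=\operatorname{sat}\pi_t(X_t)$. Here $\pi_t$ is a polynomial of degree at most $m$ with coefficients bounded and measurable in $t$, and $\operatorname{sat}$ is projection onto $\{|u|\le U\}$. The coefficients may depend on $x$ and $\epsilon$. Let $\Lambda_m(x)$ be the infimum of the loss over this class. The parametrization of [1] is $m=1$.

***Replanning.*** At every multiple of a period $\Delta\le\epsilon^3$, compute a plan from the current state and follow it for one period. Ties are broken in any measurable way. The loss is denoted $\Lambda_{\rm MPC}(x)$.

## III. A Decoupling Principle without Regularity

Fix a compact set $\mathcal X$ of initial states and a small $\gamma>0$. Put
$$\eta=\epsilon^{2-2\gamma},\qquad L=\log(1/\eta).$$
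Throughout, $\epsilon$ is sufficiently small. Positive constants $c,C$ depend only on the data, $\mathcal X$ and $\gamma$. We write $a\asymp b$ for $cb\le a\le Cb$, and $|v|_Z^2=v^\top Zv$.

### A. Characteristics

Let $H=l+\frac12|u|^2+p^\top(f+gu)$. For a label $y$, let $(x_t(y),p_t(y),u_t(y))$ solve
$$\dot x=f+gu,\qquad \dot p=-H_x,\qquad u=-g^\top p,\qquad (x_T,p_T)=(y,\nabla c_T(y)).$$
Let $\mathcal Y$ be the compact set of labels of plans from $\{0\}\times\mathcal X$. Choose $c_0>0$ so that these solutions exist on $[0,T]$, with $|u|\le U$, on the closed $2c_0$-neighbourhood of $\mathcal Y$. We work in that neighbourhood, and let $\mathcal N$ be the open $c_0$-neighbourhood.

Choose $\kappa$ with $|\nabla_x^2V|\le\kappa-1$ for all controls bounded by $U$. Define
$$\Phi_t(x,y)=V(t,x_t(y),u(y))+p_t(y)^\top(x-x_t(y))+\tfrac\kappa2|x-x_t(y)|^2 .$$
The costate is the $x$-gradient of $V$, so
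$$\tfrac12|x-x_t(y)|^2\le\Phi_t(x,y)-V(t,x,u(y))\le\kappa|x-x_t(y)|^2. \tag{2}$$
In particular $\Phi_t(x,y)\ge\phi_t(x)$. Set
$$z_t=\kappa x_t-p_t,\quad M=\partial_yx_t,\quad N=\partial_yp_t,\quad B=\partial_yz_t,\quad G=B^\top M.$$
Since $\nabla_uV=0$ along a characteristic,
$$\nabla_x\Phi_t=\kappa x-z_t(y),\qquad \nabla_y\Phi_t=B^\top(x_t(y)-x). \tag{3}$$
Thus $G$ is the $y$-Hessian of $\Phi_t$ at $x=x_t(y)$.

Let $\Omega$ be the relatively open set of labels for which $M_t$ is invertible at every $t$. Put $Z=MB^{-1}$ and $D_t=e^{\lambda(t-T)}\det M_t$, where $\lambda$ is a large constant.

**Lemma 1.** *On $\Omega$,*
$$|B^{-1}|\le C,\quad \det Z_t\asymp\det G_t\asymp D_t,\quad cD_tI\le Z_t\le I,\quad G_t\ge cG_0,$$
$$\partial_t\log D_t\ge1+|Z_t^{-1/2}g|^2. \tag{4}$$
*A label in $\mathcal Y$ with $D_0\ne0$ lies in $\Omega$. So does every connected set that meets $\Omega$ and on which $D_0\neq0$.*

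*Proof.* Let $A=\partial_x(f+gu)$ and $F=\partial_yu_t=-(g^\top N+H_{ux}M)$. The variational equations are
$$\dot M=AM+gF,\qquad -\dot N=H_{xx}M+H_{xu}F+A^\top N.$$
They give
$$\dot G=\kappa\tfrac{d}{dt}(M^\top M)+F^\top F+F^\top H_{ux}M+M^\top H_{xu}F+M^\top H_{xx}M\ge-CM^\top M.$$

On $\Omega$, let $P=NM^{-1}$ and $K=-(g^\top P+H_{ux})$. Then
$$-\dot P=H_{xx}+A^\top P+PA-K^\top K. \tag{5}$$
The matrix $\nabla_x^2V$ solves (5) without its last term, with the same terminal value. Hence $P\le(\kappa-1)I$, which gives $0<Z=(\kappa I-P)^{-1}\le I$ and $G\ge M^\top M$.

The inequality $G\ge M^\top M$ also holds on $\mathcal Y$. Indeed, by (2), such a $y$ minimizes $y'\mapsto\Phi_t(x_t(y),y')-\frac12|x_t(y)-x_t(y')|^2$. Therefore $e^{Ct}G_t$ is nondecreasing on $\Omega\cup\mathcal Y$. This proves $G_t\ge cG_0$ and the assertion about $\mathcal Y$.

From $G\ge M^\top M$ we get $|Mv|\le|Bv|$, and then $|Nv|\le C|Bv|$. The variational equations and $M_T=I$ give $|v|\le C(|Mv|+|Nv|)$. This bounds $B^{-1}$, and the determinant comparisons follow. Since $Z\le I$, its least eigenvalue is at least $\det Z$.

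Finally,
$$\partial_t\log\det M=\operatorname{tr}(A+gK)=\operatorname{tr}(g^\top Z^{-1}g)+O(1),$$
which proves (4) for large $\lambda$. Thus $0<D_0\le D_t\le1$ on $\Omega$. It follows that $\Omega$ is also closed relative to $\{D_0\ne0\}$, which proves the last assertion. ∎

### B. The Margin of an Initial State

Fix an integer $k\ge\max(5,3/\gamma)$.

**Lemma 2.** *There is a continuous function $\rho:\mathcal N\to[0,\eta^\gamma]$ with the following properties.*

*(a) For every $r>0$, $\operatorname{vol}\{\rho\le r\}\le C\eta^{-2n\gamma}r$.*

*(b) Suppose $y\in\mathcal Y$, $D_0(y)\ge\eta^{3/4}$ and $|y''-y|<\rho(y)$. Then $y''\in\Omega$, $D_t(y'')\asymp D_t(y)$ for all $t$, and*
$$E(y'',y'):=\Phi_0(x_0(y''),y')-\Phi_0(x_0(y''),y'')\ge-\eta\qquad\text{for all }y'\in\mathcal N. \tag{6}$$

*Proof.* Cover $\mathcal N$ by $O(\eta^{-n\gamma})$ closed grid cubes of side $\eta^\gamma$. Let $\tilde D_t$ and $\tilde E$ be the degree-$k$ Taylor polynomials of $D_t$ on a cube $Q$ and of $E$ on a product $Q\times Q'$. Their errors are at most $\eta^2$.

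We first reduce to few times. Let $\Omega_Q=\{y\in Q:D_t(y)\ge\eta\text{ for all }t\}$, and suppose it is nonempty. Put $t_0=0$. Let $t_{j+1}$ be the first later time at which $\max_{\Omega_Q}D_t/D_{t_j}=8$, or $T$ if there is none. We claim there are $O(L)$ such times.

For a large constant $C_0$, consider the symmetric convex bodies
$$\mathcal K_t=\{\pi:\ \deg\pi\le k,\ \ |\pi|\le C_0\text{ on }Q,\ \ |\pi|\le D_t\text{ on }\Omega_Q\}.$$
They lie in a space of fixed dimension $\nu$, increase with $t$, and satisfy $\operatorname{vol}\mathcal K_T\le(C_0/\eta)^\nu\operatorname{vol}\mathcal K_0$.

Suppose the ratio $8$ is attained at $y_*$. Then $\pi=\tilde D_{t_{j+1}}/2$ lies in $\mathcal K_{t_{j+1}}$, and $\pi(y_*)\ge3D_{t_j}(y_*)$. Evaluation at $y_*$ shows that the subset $\frac23\pi+\frac13\mathcal K_{t_j}$ of $\mathcal K_{t_{j+1}}$ is disjoint from $\mathcal K_{t_j}$. Each such step multiplies the volume by at least $1+3^{-\nu}$, which proves the claim.

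Let $\rho$ be the distance to the union of the boundaries of the following sets:

- the cubes $Q$;
- the sets $\{y\in Q:\tilde D_{t_j}(y)>2^{-i}\}$, for integers $i$ with $\eta\le2^{-i}\le4$;
- the sets $\{y\in Q:\tilde E(y,y')\ge-\eta^2\text{ for all }y'\in Q'\}$.

There are $O(\eta^{-2n\gamma})$ sets. Apply the Tarski–Seidenberg theorem with the polynomial coefficients as parameters. It shows that each boundary lies in the zero set of a nonzero polynomial of degree bounded in terms of $n$ and $k$. Inside a fixed ball, the $r$-neighbourhood of such a zero set has volume at most $Cr$ [10]. This proves (a).

The ball in (b) crosses none of these boundaries. Since $E(y,\cdot)\ge0$, (6) follows. Each $D_{t_j}$ stays within a factor $3$ of its value at $y$. Taking $j=0$ and using Lemma 1, we see that the ball lies in $\Omega_Q$. By the choice of the $t_j$, every $D_t$ stays within a factor $24$ of its value at $y$. ∎

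Define the **margin** of $x\in\mathcal X$ by
$$\mu(x)=\max\{D_0(y)\rho(y):\ y\text{ labels a plan from }(0,x)\}\in[0,1].$$
The map $y\mapsto x_0(y)$ has Jacobian $e^{\lambda T}D_0$. The area formula and Lemma 2(a) give, for $r\ge\eta$,
$$\operatorname{vol}\{\mu\le r\}\le C\int_{\mathcal N}\min(1,r/\rho)\,dy\le CL\eta^{-2n\gamma}r. \tag{7}$$
Dyadic summation then gives, for each fixed $b>1$,
$$\int_{\{\mu\ge r\}}\mu^{-b}\,dx\le C_bL\eta^{-2n\gamma}r^{1-b}. \tag{8}$$

### C. Near-Optimal Labels

Call $x$ *regular* if $\mu=\mu(x)\ge L\eta^{3/4}$. Fix such an $x$ and a label $y$ attaining its margin. Quantities without a label argument are now evaluated at $y$, and $\bar x_t=x_t(y)$. Put
$$R_t=\sqrt{D_t}\,\max(\sqrt{D_t},\rho),\qquad \ell_t=\sqrt{\eta D_t/D_0},\qquad \theta=\eta^{1/2}\mu^{-2/3}\le L^{-2/3}.$$
Using $\max(\sqrt{D_0},\rho)\ge\mu^{1/3}$, we have
$$\frac{\ell_t}{R_t}\le\theta,\qquad \frac{\eta}{\rho\sqrt{D_0}\,R_0}\le\theta^2,\qquad R_t\le\sqrt{D_t}\le1. \tag{9}$$

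By Lemma 1, $z_t$ is a chart on a ball of fixed radius around $y$, with uniform bounds on it and its inverse. Define $\psi_t$ in this chart by
$$\psi_t\big(z_t(y')-z_t(y)\big)=\Phi_t(\bar x_t,y')-\phi_t(\bar x_t).$$
It is nonnegative, vanishes at $0$, and has uniformly bounded derivatives. By (3), $\nabla\psi_t=x_t(y')-\bar x_t$ and $\nabla^2\psi_t=Z_t(y')$.

**Lemma 3.** *There is $c_1>0$ such that, on $|v|\le c_1$, the function*
$$\hat\psi_t(v)=R_t^{-2}\psi_t(R_tZ_t^{-1/2}v)$$
*has derivatives up to order five bounded by $C$, and $\frac12I\le\nabla^2\hat\psi_t\le2I$.*

*Proof.* Drop the subscript $t$. At $0$, the function $\hat\psi$ has value $0$, gradient $0$ and Hessian $I$. It suffices to bound the higher derivatives on some ball of fixed radius, and then shrink the ball.

Suppose $\rho^2\le D$. Then $R=D$ and $|RZ^{-1/2}|\le C\sqrt D$. The derivatives of order $j\ge4$ are $O(D^{j/2-2})=O(1)$. Taylor's formula and $\hat\psi(\pm v)\ge0$, for $|v|$ a small constant, then bound the third derivative at $0$.

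Suppose $\rho^2>D$, so that $R^2=D\rho^2$. On a ball of radius $c\rho$, Lemmas 1 and 2 give $\nabla^2\psi\ge cDI$ and $\det\nabla^2\psi\asymp D$. Take $h=c'R^2$ with $c'$ small. The part $S$ of this ball where $\psi\le h$ is a convex body, and $\psi=h$ on its boundary.

Let $\mathbb B$ be the unit ball. By John's theorem, there is a matrix $\Theta$ such that $S$ contains a translate of $\Theta\mathbb B$ and $S\subset2n\Theta\mathbb B$. In particular $|\Theta|\le C\rho$. Set $\chi(v)=\psi(\Theta v)/h$.

On $2n\mathbb B$, the derivatives of $\chi$ of order $k+1$ are $O(\rho^{k-1}/D)=O(1)$. Also $0\le\chi\le1$ on a unit ball inside $2n\mathbb B$. Apply equivalence of norms to the degree-$k$ Taylor polynomial of $\chi$. This bounds all derivatives of $\chi$ up to order $k$ on $2n\mathbb B$.

For $|\xi|<1/(2n)$, the function $\chi(v)-\xi^\top v$ vanishes at $0$ and is positive on the boundary of $\Theta^{-1}S$. It therefore has an interior minimum. Thus $\nabla\chi(\Theta^{-1}S)$ contains a fixed ball, and $\det\nabla^2\chi\ge c$ somewhere in $\Theta^{-1}S$. Since the determinants are comparable, this also holds at $0$. Together with the upper bound on the Hessian, it gives $cI\le\Theta^\top Z\Theta/h\le CI$.

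Hence $R\Theta^{-1}Z^{-1/2}$ is bounded. The identity $\hat\psi(v)=c'\chi(R\Theta^{-1}Z^{-1/2}v)$ completes the proof. ∎

Consider the open set of near-optimal labels
$$\mathcal Y_x=\{y'\in\mathcal N:\ \Phi_0(x,y')<\phi_0(x)+\eta\}.$$
The next lemma shows that it contains no distant competitor of $y$.

**Lemma 4.** *Every $y'\in\mathcal Y_x$ lies in the above charts, and $|z_t(y')-z_t(y)|_{Z_t}\le C\ell_t$ for all $t$.*

*Proof.* Let $v=z_0(y')-z_0(y)$ and $s=\min(\frac12,\,c\rho\sqrt{D_0}/|v|_{Z_0})$, with $c$ small. Then $sv$ is in the range of Lemma 3, and it corresponds to a label $y''$ with $|y''-y|<\rho$. Add (6) to the inequality $\Phi_0(x,y'')-\Phi_0(x,y')\ge-\eta$. By (3), the result is
$$2\eta\ge(x_0(y'')-x)^\top(z_0(y')-z_0(y''))=(1-s)\nabla\psi_0(sv)^\top v\ge\tfrac s4|v|_{Z_0}^2 .$$
Hence, by (9),
$$|v|_{Z_0}\le C\sqrt\eta+\frac{C\eta}{\rho\sqrt{D_0}}\le C\theta R_0 .$$
In particular $|v|=o(1)$. By (2), $|x_0(y')-x|\le\sqrt{2\eta}$. The two characteristics thus have nearby initial states and costates, so $|y'-y|=o(1)$ and $y'$ lies in the charts. Now $\psi_0(v)<\eta$, and Lemma 3 improves the bound to $|v|_{Z_0}\le2\sqrt\eta$.

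For general $t$, take the path of labels from $y$ to $y'$ that is straight in the chart $z_0$. By Lemmas 1 and 3, it lies in $\Omega$ and has $\det G_0\asymp D_0$. Since $G=B^\top ZB$, its length in the metric $G_0$ is $O(\sqrt\eta)$.

Follow the path for as long as its image under $z_t-z_t(y)$ stays in the ellipsoid $|\cdot|_{Z_t}\le c_1R_t$. On this portion $\det G_t\asymp D_t$. The eigenvalues of $G_0^{-1}G_t$ are at least $c$, and their product is $O(D_t/D_0)$. Thus $G_t\le C(D_t/D_0)G_0$, and the image has $Z_t$-length at most $C\ell_t=o(R_t)$. It therefore never reaches the boundary of the ellipsoid, and the bound holds for the whole path. ∎

Define
$$q_t(y')=\tfrac12\operatorname{tr}\big(\Sigma^\top g^\top P_t(y')g\Sigma\big),$$
with $g,\Sigma$ evaluated at $(t,x_t(y'))$. Let $\pi_t^m$ be the degree-$m$ Taylor polynomial, at $\bar x_t$, of the local feedback law $u_t\circ x_t^{-1}$.

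**Lemma 5.** *On $\mathcal Y_x$, the matrix $M_t$ is invertible and*
$$|y_1-y_2|\le C\mu^{-1}|x_t(y_1)-x_t(y_2)|. \tag{10}$$
*Moreover, with suprema over $y'\in\mathcal Y_x$ and for $m=1,2,3$,*
$$\int_0^T|q_t(y)|\,dt\le CL,\qquad \int_0^T\sup|q_t(y')-q_t(y)|\,dt\le CL\theta, \tag{11}$$
$$\int_0^T\sup|\pi_t^m(x_t(y'))-u_t(y')|^2\,dt\le CL\,(\eta/\mu)^{m+1}. \tag{12}$$

*Proof.* By Lemma 4 and (9), all these labels lie in the ellipsoid of Lemma 3. On that convex set $\nabla^2\psi_t\ge c\mu I$. This gives invertibility and (10).

Drop the subscript $t$ where possible, and write
$$z_t(y')-z_t(y)=RZ^{-1/2}v,\qquad x_t(y')-\bar x_t=RZ^{1/2}\xi .$$
Then $\xi=\nabla\hat\psi(v)$ and $|v|+|\xi|\le C\ell/R\le C\theta$. The inverse map $v(\xi)$ has four bounded derivatives on a fixed ball.

As functions of $\xi$, the matrices $g$ and $g\Sigma$ have derivatives of positive order that are $O(R)$. Since $R|Z^{-1/2}|\le C$, those of $Z^{-1/2}g$ and $Z^{-1/2}g\Sigma$ are $O(1)$. Put $a_t=1+|Z_t^{-1/2}g(t,\bar x_t)|^2$. By (4),
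$$\int_0^Ta_t\,dt\le\log(1/D_0)\le L.$$

We have $P_t(y')=\kappa I-Z^{-1/2}(\nabla^2\hat\psi(v))^{-1}Z^{-1/2}$ and $\nabla^2\hat\psi(v)=I+O(\theta)$. Therefore $|q_t(y)|\le Ca_t$ and $|q_t(y')-q_t(y)|\le C\theta a_t$. This proves (11).

The control is
$$u_t(y')=-g^\top\big(p_t(y)+\kappa RZ^{1/2}\xi\big)+R\,(Z^{-1/2}g)^\top v(\xi).$$
Its $\xi$-derivatives of orders one to four are $O(R\sqrt{a_t})$. The squared Taylor remainder is thus at most $Ca_t$ times
$$\frac{\ell_t^{2m+2}}{R_t^{2m}}=\Big(\frac\eta{D_0}\Big)^{m+1}\frac{D_t}{\max(D_t,\rho^2)^m}\le\Big(\frac\eta{D_0}\Big)^{m+1}\rho^{-2(m-1)}\le\Big(\frac\eta\mu\Big)^{m+1}.$$
The last step uses $2(m-1)\le m+1$. This proves (12). ∎

### D. The Effect of the Noise

An event holds *with high probability* if its complement has probability smaller than every power of $\epsilon$. Write $A\prec B$ if, for each $\delta>0$, $|A|\le\epsilon^{-\delta}B$ with high probability. These estimates will be uniform in the starting point and the control. They therefore also apply conditionally after a stopping time.

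Given an admissible $u$, its *replay* $x^u$ is the trajectory obtained by feeding the realized control into the noise-free system. Let
$$e(u)=V(0,x,u)-\phi_0(x)\ge0 .$$
Let $\tilde J(u)$ be the realized stochastic cost plus $\epsilon\int_0^Tu^\top\Sigma\,dW$, so that $\mathbb E\tilde J(u)=J^u(x)$.

**Lemma 6.** *For every $x$ and every admissible $u$,*
$$\tilde J(u)-\phi_0(x)-e(u)\prec\epsilon\sqrt{e(u)}+\epsilon^2 .$$
*Consequently $J^*(x)\ge\phi_0(x)-C\epsilon^{2-\gamma}$. The same statements hold from any starting time.*

*Proof.* Evaluate all coefficients along the replay. Let $\dot\Gamma=A\Gamma$ with $\Gamma_0=I$, and define the adapted processes
$$\zeta_t=\int_0^t\Gamma^{-1}g\Sigma\,dW,\qquad b_t=\int_0^t\Gamma^\top\nabla l\,ds .$$
The Burkholder–Davis–Gundy and Gronwall inequalities give $\sup_t|\zeta_t|\prec1$ and $\sup_t|X_t-x_t^u-\epsilon\Gamma_t\zeta_t|\prec\epsilon^2$.

The costate of the replay is $\Gamma_t^{-\top}(a_*-b_t)$, where $a_*=b_T+\Gamma_T^\top\nabla c_T$. It depends on the future only through the bounded vector $a_*\in\mathbb R^n$. For deterministic $a\in\mathbb R^n$, set
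$$w_t^a=u_t+g^\top\Gamma_t^{-\top}(a-b_t),\qquad \mathcal M(a)=\int_0^T(w^a)^\top\Sigma\,dW .$$
The function $\mathcal M$ is affine in $a$, with slope $\zeta_T$. Expand the cost to first order about the replay. Integration by parts shows that the linear term is $\epsilon(a_*^\top\zeta_T-\int b^\top d\zeta)$, so
$$\tilde J(u)-V(0,x,u)-\epsilon\mathcal M(a_*)\prec\epsilon^2 .$$

For fixed $a$, we have $\mathcal M(a)\prec\|w^a\|_{L^2}+\epsilon$. This follows from the exponential martingale inequality on each dyadic range of the quadratic variation. An $\epsilon$-net of the possible values of $a_*$ has $O(\epsilon^{-n})$ points, so a union bound gives the same estimate at $a_*$.

Finally, $w^{a_*}=\nabla_uV$. The $u$-Hessian of $V$ is bounded on bounded sets of $L^2$. Comparing one gradient step with the minimum gives
$$\|\nabla_uV\|_{L^2}^2\le Ce(u). \tag{13}$$
This proves the first statement. The second follows from Young's inequality and taking expectations, since $\tilde J(u)$ has bounded moments. ∎

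Conversely, apply Itô's formula to $V(t,X_t,u)$ while a fixed plan $u$ is followed. The bounded $x$-Hessian adds at most $C\epsilon^2$ per unit time, and replanning can only lower $V$. Hence following one plan, or replanning on any grid, costs at most $\phi_0(x)+C\epsilon^2$. For these policies, Lemma 6 gives
$$\Lambda^u(x)\le C\eta\qquad\text{for every }x. \tag{14}$$

Now let $x$ be regular. Define the *tube* $\mathcal T$ as the set of $(t,x')$ from which every plan has its label in $\mathcal Y_x$. It is relatively open and contains $(0,x)$. By Lemma 5, the label $Y(t,x')$ is unique and smooth on $\mathcal T$. Thus $\phi$ is smooth there, with gradient $p_t(Y)$ and Hessian $P_t(Y)$.

For an admissible control, write $Y_t=Y(t,X_t)$, and let $w_t=u_t-u_t(Y_t)$ be its deviation from the deterministic feedback law. Let $\sigma\le T$ be the first time at which either $(t,X_t)\notin\mathcal T$ or $\int_0^t|w|^2=\eta/L$, with $\sigma=T$ if neither occurs. Put $\mathcal W=\mathbb E\int_0^\sigma|w|^2dt$.

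**Proposition 1 (Decoupling).** *If $x$ is regular and $\mathbb P\big(\int_0^\sigma|w|^2=\eta/L\big)\le\epsilon^4$, then*
$$\Lambda^u(x)\le C\big(\mathcal W+\eta^2\mu^{-4/3}\big).$$

*Proof.* The first two steps apply to every admissible control.

*Step 1: confinement.* Itô's formula and the Hamilton–Jacobi equation give
$$\begin{aligned}\Xi&:=\int_0^\sigma\big(l+\tfrac12|u|^2\big)dt+\epsilon\int_0^\sigma u^\top\Sigma\,dW+\phi_\sigma(X_\sigma)-\phi_0(x)\\&=\tfrac12\int_0^\sigma|w|^2dt+\epsilon\int_0^\sigma w^\top\Sigma\,dW+\epsilon^2\int_0^\sigma q_t(Y_t)\,dt .\end{aligned} \tag{15}$$
The last two terms are $\prec\epsilon\sqrt\eta=\epsilon^\gamma\eta$, by the definition of $\sigma$ and (11).

Let $\tilde u$ follow $u$ until $\sigma$, and then a plan from $(\sigma,X_\sigma)$ with label $Y^*$. Select this plan measurably, with $Y^*\notin\mathcal Y_x$ whenever $(\sigma,X_\sigma)\notin\mathcal T$. Lemma 6, applied after $\sigma$, gives $\tilde J(\tilde u)-\phi_0(x)-\Xi\prec\epsilon^2$. Applied from time $0$, it then gives $e:=e(\tilde u)\le3\eta/L$ with high probability.

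On this event the endpoint $y'$ of the replay of $\tilde u$ is within $o(1)$ of $\mathcal Y$. By (13), that replay and its costate solve the characteristic equations with an $L^2$ error $O(\sqrt e)$. They have the terminal data of the label $y'$. Gronwall's inequality gives
$$|x_0(y')-x|+\|u(y')-\tilde u\|_{L^2}\le C\sqrt e .$$
Using (13) again, $V(0,x,u(y'))\le\phi_0(x)+Ce$. By (2) and (3), $\Phi_0(x,y')\le\phi_0(x)+Ce$ and $|\nabla_y\Phi_0(x,y')|\le C\sqrt e$.

Since $|X_\sigma-x^{\tilde u}_\sigma|\prec\epsilon$, also $|Y^*-y'|\prec\epsilon$. Hence $Y^*\in\mathcal Y_x$, and so $(\sigma,X_\sigma)\in\mathcal T$, with high probability. We conclude that
$$\mathbb P(\sigma<T)\le\mathbb P\Big(\int_0^\sigma|w|^2=\eta/L\Big)+\epsilon^4\le\frac{L\mathcal W}\eta+\epsilon^4. \tag{16}$$

*Step 2: comparison with the deterministic law.* Let $X^0$ be the strong solution of (1) under the feedback $u_t(Y(t,\cdot))$, up to its exit time $\tau$ from $\mathcal T$, capped at $T$. It is pathwise unique, because the coefficients are locally Lipschitz on $\mathcal T$. Define
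$$\mathcal G(W)=\int_0^\tau q_t(Y(t,X_t^0))\,dt+\int_\tau^Tq_t(y)\,dt,\qquad \beta=\mathbb E\,\mathcal G(W).$$
The number $\beta$ does not depend on $u$. By (11), $|\mathcal G|\le CL$, and $\mathcal G$ ranges over an interval of length $CL\theta$.

By Girsanov's theorem, $\tilde W_t=W_t+\epsilon^{-1}\int_0^{t\wedge\sigma}\Sigma^{-1}w\,ds$ is a Brownian motion under an equivalent measure $\tilde{\mathbb P}$. The relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ is at most $C\mathcal W/\epsilon^2$. Pinsker's inequality gives
$$|\mathbb E\,\mathcal G(\tilde W)-\beta|\le CL\theta\sqrt{\mathcal W}/\epsilon .$$
On $\{\sigma=T\}$, pathwise uniqueness gives $\int_0^\sigma q_t(Y_t)\,dt=\mathcal G(\tilde W)$.

Take expectations in (15), and use Lemma 6 for the cost remaining after $\sigma$. This yields
$$J^u(x)=\phi_0(x)+\epsilon^2\beta+\tfrac12\mathcal W+O\big(\epsilon L\theta\sqrt{\mathcal W}\big)+\mathbb E[r\,\mathbf 1_{\sigma<T}], \tag{17}$$
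where $-C\epsilon^{2-\gamma}\le r\le C$.

*Step 3: conclusion.* Since $\epsilon^{2-\gamma}L/\eta\to0$, (16) bounds the last term of (17) below by $-\mathcal W/4-\epsilon^4$. Completing the square and minimizing over all controls,
$$J^*(x)\ge\phi_0(x)+\epsilon^2\beta-C\epsilon^2L^2\theta^2-\epsilon^4 .$$
For the control in the statement, the last term of (17) is at most $C\epsilon^4$. Subtract the two bounds, and use $\epsilon^2L^2\theta^2+\epsilon^4\le C\eta^2\mu^{-4/3}$. ∎

## IV. Near-Optimality of Local Feedback and Replanning

For $m=1,2,3$, Proposition 1 leads to the following design.

***Open-Loop Design.*** Compute one plan from $(0,x)$.

***Closed-Loop Design.*** If $\mu(x)\ge r_m:=L^2\eta^{m/(m+1)}$, apply $\operatorname{sat}\pi_t^m(X_t)$. Otherwise follow the plan without feedback.

**Theorem 1.** *Assume A1–A3, and let*
$$\alpha_m=\min\Big(4-\frac2{m+1},\ \frac72\Big).$$
*For every compact $\mathcal X$ and every $\delta>0$, there is $C$ such that, for all $m\ge1$ and all small $\epsilon$,*
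$$\int_{\mathcal X}\Lambda_m\,dx\le C\epsilon^{\alpha_m-\delta},\qquad \int_{\mathcal X}\Lambda_{\rm MPC}\,dx\le C\epsilon^{7/2-\delta}.$$
*The first bound is attained by the design above, with the cubic design used for $m\ge3$. The same orders hold for the expected loss under any bounded, compactly supported initial density.*

*Proof.* Let $m\le3$ and $\mu(x)\ge r_m$. Then $x$ is regular. Saturation does not increase the distance to $u_t(Y_t)$, so (12) gives, on every path,
$$\int_0^\sigma|w|^2dt\le CL(\eta/\mu)^{m+1}\le C\eta L^{-3}<\eta/L .$$
Thus Proposition 1 applies. For the other initial states use (14). By (7) and (8),
$$\int_{\mathcal X}\Lambda_m\,dx\le CL\eta^{-2n\gamma}\Big(\eta\,r_m+L\eta^{m+1}r_m^{-m}+\eta^2r_m^{-1/3}\Big)\le CL^3\eta^{-2n\gamma}\,\eta^{\alpha_m/2}.$$

For replanning, let $x$ be regular, let $t<\sigma$, and let $s\le t$ be the latest replanning time. The applied control is $u_t(Y_s)$, so (10) gives
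$$|w_t|\le C\mu^{-1}|X_t-x_t(Y_s)| .$$
Within one period, the state deviates from its plan by $O(\epsilon\sqrt\Delta)$ in every $L^p(\mathbb P)$, $p<\infty$. Since $\Delta\le\epsilon^3$ and $\mu\ge\epsilon^{3/2}$,
$$\Big\|\int_0^\sigma|w|^2dt\Big\|_{L^p(\mathbb P)}\le C_p\,\epsilon^5\mu^{-2}\le C_p\,\epsilon^4\mu^{-4/3}\le C_p\,\epsilon^2 .$$
Markov's inequality with large $p$ verifies the hypothesis of Proposition 1. Hence $\Lambda_{\rm MPC}(x)\le C\eta^2\mu^{-4/3}$ at regular states. Using (14) elsewhere, (7) and (8) give
$$\int_{\mathcal X}\Lambda_{\rm MPC}\,dx\le CL^2\eta^{-2n\gamma}\,\eta^{7/4}.$$
Finally, choose $\gamma$ small in terms of $\delta$ and $n$. ∎

**Remark 1.** For $m=1$ the gain is the matrix $K$ in (5), the continuous-time form of the gain in [1]. The margin need not be computed. Choosing whichever of the Taylor law and the bare plan has the lower expected cost does at least as well.

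## V. Sharpness of the Exponents

All examples are scalar, with $T=1$, $\mathcal X=[-1,1]$ and $U$ a sufficiently large constant.

### A. A Reference Problem

For an integer $d\ge2$, choose a smooth even function $h$ that is positive away from $0$, equals $y^{2d}$ for $|y|\le\frac12$, and equals $y^2/2$ for $|y|\ge1$. Consider
$$dX=v\,dt+\epsilon\,dW,\qquad \text{with cost }\ \mathbb E\Big[\tfrac12\int_0^1v^2dt+h(X_1)-\tfrac12X_1^2\Big]. \tag{18}$$
By the Cole–Hopf transformation, the optimal feedback is $v^*(t,x)=(\langle y\rangle-x)/(1-t)$. Here $\langle y\rangle$ is the mean of the density proportional to
$$\exp\Big[-\frac1{\epsilon^2}\Big(h(y)+\frac{ty^2/2-xy}{1-t}\Big)\Big]. \tag{19}$$
This feedback is bounded by the Lipschitz constant of the terminal cost. The loss of any control is $\frac12\mathbb E\int_0^1(v-v^*)^2dt$. Let $\mathbb P^*$ be the law of the optimally controlled path.

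**Lemma 7.** *Let $v$ be a bounded nonanticipating functional of the state path. Suppose $\int_0^1(v-v^*)^2dt\ge b\epsilon^2$ with $\mathbb P^*$-probability at least $b$. Then the loss of $v$ in (18) is at least $b^2\epsilon^2/4$.*

*Proof.* By Girsanov's theorem, the loss is $\epsilon^2$ times the relative entropy of the controlled law with respect to $\mathbb P^*$. If this entropy is at most $b^2/4$, Pinsker's inequality shows that the event has probability at least $b/2$ under the controlled law. The formula for the loss then gives the claim. ∎

### B. Lower Bounds

**Theorem 2.** *There are problems satisfying A1–A3 for which the following hold for all small $\epsilon$.*

*(a) For one problem, $\int_{\mathcal X}\Lambda_{\rm MPC}\,dx\ge c\,\epsilon^{7/2}$, and $\int_{\mathcal X}\Lambda_m\,dx\ge c_m\epsilon^{7/2}$ for every fixed $m$.*

*(b) For each $m\in\{1,2\}$ and $\delta>0$, some problem has $\int_{\mathcal X}\Lambda_m\,dx\ge\epsilon^{\alpha_m+\delta}$.*

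*Proof of (a).* Take (18) with $d=2$. Rescale $t=\epsilon s$, $X=\epsilon^{3/2}\xi$ and $v=\epsilon^{1/2}\hat v$. Then $\xi$ has drift $\hat v$ and unit noise, and $v^2dt=\epsilon^2\hat v^2ds$.

By (19), $\hat v^*$ converges locally uniformly to the mean $a(s,\xi)$ of the density proportional to $\exp(\xi z-z^4-sz^2/2)$. Plans have constant controls. After rescaling, these converge locally uniformly to the root $a^0(s,\xi)$ of $4z^3+sz=\xi$.

For $s\in[1,2]$, both $a$ and $a^0$ are analytic in $\xi$. The function $a$ is strictly increasing and is $O(|\xi|^{1/3})$ at infinity, so it is not a polynomial. It also differs from $a^0$. Indeed, at $\xi=0$ integration by parts gives $\langle4z^4+sz^2\rangle=1$, so
$$\partial_\xi a=\langle z^2\rangle<1/s=\partial_\xi a^0 .$$

Fix $m$. We claim there is $c>0$ such that, for all $s\in[1,2]$, the function $a^0(s,\cdot)$ and every polynomial of degree at most $m$ each differ from $a(s,\cdot)$ by more than $c$ on a subset of $[-1,1]$ of measure at least $1$. Otherwise take a sequence violating this with $c\to0$. Remez's inequality bounds the polynomials, so a subsequence converges. Its limit agrees with some $a(s,\cdot)$ on a set of positive measure, which contradicts analyticity.

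Let $|\xi_0|\le1$, and let $\mathcal E$ be the event that $|\xi_s|\le2$ on $[0,2]$. The optimal drift is bounded in this region. By Girsanov's theorem, $\mathbb P^*(\mathcal E,\ \xi_s\in S)\ge c'$ for every $s\in[1,2]$ and every $S\subset[-1,1]$ of measure at least $1$.

The rescaled replanning period tends to $0$. So on $\mathcal E$, the MPC control differs from $a^0(s,\xi_s)$ by a term that tends to $0$ in probability. A saturated control has rescaled size $U\epsilon^{-1/2}$ and is far from $a$.

Thus, for each policy considered and each $s\in[1,2]$, we have $|\hat v-\hat v^*|\ge c/2$ with $\mathbb P^*$-probability at least $c'/2$. By Fubini's theorem, Lemma 7 applies with a fixed $b>0$. The loss is therefore at least a constant times $\epsilon^2$ for all $|x|\le\epsilon^{3/2}$. Integrating proves (a).

*Proof of (b).* Take $d>m+1$. Let $f$ be smooth and compactly supported, with $f(x)=\vartheta x^{m+1}$ near $0$ for some $\vartheta>0$, and $\sup|f'|\le1/128$. Let $F'=f$, and set
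$$g=\Sigma=1,\qquad l=-\tfrac12f^2,\qquad c_T(x)=h(x)-\tfrac12x^2+F(x).$$
Put $v=u+f(X)$. By Itô's formula, $J^u$ equals the cost (18) of $v$ plus $F(x)+\frac{\epsilon^2}2\mathbb E\int f'(X)\,dt$. Comparing with the control $v^*-f$ gives
$$\Lambda^u(x)\ge\tfrac12\mathbb E\int_0^1(v-v^*)^2dt-\frac{\epsilon^2}{128}. \tag{20}$$

Let $r=\epsilon^{1/(m+1)}\log(1/\epsilon)$ and $y_0=(\epsilon/r)^{1/(d-1)}$, so that $r\ll y_0\ll1$. Suppose $|x|\le y_0^{2d-1}$. The function $h(y)-xy$ has its minimizer in $[-y_0,y_0]$. Within distance $r$ of that point, it exceeds its minimum by at most $Cy_0^{2d-2}r^2=C\epsilon^2$.

Under $\mathbb P^*$, the endpoint $X_1$ has the density (19) with $t=0$. This density is therefore at most $C/r$, and $X_1\to0$ in probability. Also
$$X_t=(1-t)x+tX_1+\epsilon\,\mathfrak b_t,$$
where $\mathfrak b$ is an independent Brownian bridge. For $t\in[\frac13,\frac23]$, it follows that $X_t$ has density at most $C/r$, and
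$$v^*(t,X_t)=\frac{X_t-x}t-\frac{\epsilon\,\mathbb E^*[\mathfrak b_t\mid X_t]}{t(1-t)} .$$
The last term is $O(\epsilon)$ in $L^2$.

For any $\pi_t$ of degree at most $m$, the polynomial $\pi_t(\xi)+\vartheta\xi^{m+1}-(\xi-x)/t$ has leading coefficient $\vartheta$. Factor it, and remove the intervals of radius $r/\sqrt{\log(1/\epsilon)}$ around the real parts of its roots. Outside these intervals its modulus is at least $\vartheta\epsilon\log(1/\epsilon)$. The probability that $X_t$ lies in them tends to $0$. If instead the control saturates, then $|v-v^*|\ge1$ because $U$ is large.

Hence $\mathbb P^*(|v_t-v^*_t|\ge2\epsilon)\to1$, uniformly in $t\in[\frac13,\frac23]$, in $x$ and in the policy. Lemma 7 with $b=1/4$ and (20) give $\Lambda_m(x)\ge\epsilon^2/128$. Therefore
$$\int_{\mathcal X}\Lambda_m\,dx\ge c\,\epsilon^2(\epsilon/r)^{(2d-1)/(d-1)} .$$
As $d\to\infty$, the exponent of $\epsilon$ tends to $2+2m/(m+1)=\alpha_m$. ∎

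### C. Noise outside the Input Channels

The model analyzed in [1] adds noise to every state coordinate. When $g$ is square with bounded inverse, this is covered by taking $\Sigma=g^{-1}$. Otherwise Theorem 1 can fail, even if $g$ vanishes at only one instant.

**Proposition 2.** *For an integer $d\ge1$, let $dX=t^du\,dt+\epsilon\,dW$, with $l=0$ and $c_T(x)=(2d+2)\cos x$. Then*
$$\int_{\mathcal X}\Lambda_{\rm MPC}\,dx\ge c\,\epsilon^{2+2/(4d+1)} .$$

*Proof.* Plans from $(0,0)$ minimize $c_T(y)+(2d+1)y^2/2$, and $y=0$ is not a minimizer. Hence every plan from a point near $(0,0)$ has the form $u=-t^d\bar p$, with $\bar p$ constant and $|\bar p|\ge c$. Every plan has $|\bar p|\le2d+2$.

Let $p$ be the state derivative of the optimal stochastic cost-to-go. It is odd and bounded by $2d+2$, and the loss is $\frac12\mathbb E\int(u+t^dp)^2dt$. Put $\tau=\epsilon^{2/(4d+1)}$, $t=\tau s$ and $X=\tau^{2d+1}\xi$. Then
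$$p_s-s^{2d}p\,p_\xi+\tfrac12p_{\xi\xi}=0 .$$
The interior gradient estimate for parabolic equations with bounded drift gives $|p|\le C|\xi|$ for $s\le1$.

Under MPC, $\xi$ has unit noise and bounded drift on $[0,1]$. Let $|\xi_0|\le1$. With probability bounded below, $\xi$ stays in $[-2,2]$ on $[0,1]$ and satisfies $C|\xi_s|\le c/2$ on $[\frac12,1]$. On this event, $|u+t^dp|\ge ct^d/2$ for $t\in[\tau/2,\tau]$.

The loss is thus at least a constant times $\tau^{2d+1}$ for $|x|\le\tau^{2d+1}$. Its integral is at least a constant times $\tau^{4d+2}=\epsilon^2\tau$. ∎

## VI. Conclusion

We have determined how much optimality a local feedback parametrization gives up when the cost-to-go has arbitrary singularities. Averaged over initial states, the fourth-order decoupling principle fails, and the sharp exponents are $3$, $10/3$ and $7/2$. All of them exceed the order $\epsilon^2$ at which noise first affects the cost, so the local approach of [1] is justified globally when the noise enters through the inputs. Replanning improves the guaranteed order of linear feedback, and cubic feedback around a single plan achieves the same improvement.

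The exponents are worst-case over smooth problems, and a particular problem may do better. The results concern continuous time and assume globally optimal plans. They do not bound the cost of finding or learning those plans, and their constants depend on the dimension. We do not know whether the factor $\epsilon^{-\delta}$ in Theorem 1 can be removed.

## References

[1] R. Wang, K. S. Parunandi, A. Sharma, R. Goyal, and S. Chakravorty, "On the search for feedback in reinforcement learning," arXiv:2002.09478.

[2] W. H. Fleming, "Stochastic control for small noise intensities," *SIAM J. Control*, vol. 9, 1971.

[3] W. H. Fleming and P. E. Souganidis, "Asymptotic series and the method of vanishing viscosity," *Indiana Univ. Math. J.*, vol. 35, 1986.

[4] K. S. Parunandi and S. Chakravorty, "T-PFC: A trajectory-optimized perturbation feedback control approach," arXiv:1902.01389.

[5] M. N. G. Mohamed, S. Chakravorty, R. Goyal, and R. Wang, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041.

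[6] F. Messerer, K. Baumgärtner, S. Lucia, and M. Diehl, "Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty," *IEEE Control Systems Letters*, 2024, arXiv:2403.04559.

[7] L.-P. Chaintron and S. Daudin, "Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations," arXiv:2506.13255.

[8] M. Cirant and A. Goffi, "Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case," preprint, 2025.

[9] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[10] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, no. 1, 1993.

[11] C. E. Gutiérrez, *The Monge–Ampère Equation*. Birkhäuser, 2001.

[12] A. Bressan, L. Caravenna, and W. Shen, "Local asymptotic patterns for viscous approximations of conservation laws," arXiv:2605.00189.

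[13] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.
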